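# Sharp Bounds on Primal Optimization Reformulations of Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merit functions turn a variational inequality into an optimization problem, but they use the feasible set $C$ a second time, inside a maximum or a projection. We determine the price of avoiding this. A primal reformulation of order $m$ minimizes a function of $m$ points of $C$ jointly and computes an answer from the minimizer. The function only has to attain its minimum on compact sets. The function and the output rule may depend on the map in any way, but not on $C$.

Consider $\mu$-strongly monotone $C^1$ maps whose Jacobians have skew part of norm at most $\omega$, and compact convex sets in a ball of radius $R$. In dimension at least $2m+4$, the best worst-case distance to the solution is exactly $R\rho^m$, where $\rho=\omega/(\mu+\sqrt{\mu^2+\omega^2})$. For $\mu=0$, the best worst-case gap lies between $\omega R^2/(2m+1)$ and $\omega R^2/(2m)$. In fixed dimension, every monotone $C^1$ map that violates the Frobenius integrability condition inside the ball has worst-case error at least $q^m$ for some $q>0$, even for randomized reformulations. Such a map has no exact primal reformulation of any finite order.

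## 1 Introduction

Given a nonempty compact convex set $C\subset\mathbb R^n$ and a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$, the problem VIP$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$

If $F$ is a gradient, (1.1) is the problem of minimizing its potential over $C$. The same objective then serves for every feasible set.

For asymmetric maps, a standard route back to optimization is a merit function. The gap function of Auslender [1] and the regularized gap function of Fukushima [2],

$$f_\alpha(x)=\max_{y\in C}\Big\{\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\},\tag{1.2}$$

give exact reformulations, but they contain a maximum over $C$. Aghassi, Bertsimas and Perakis [3] remove such a maximum by duality, which requires a conic description of $C$.

A second route is to solve a sequence of optimization problems over $C$. It includes symmetric linearization and descent methods [4, 5, 6], prox-methods [7], and methods based on linear minimization [8]. Ye, Li and Han [9] combine both routes. They replace the Newton subproblem of Solodov and Svaiter [10] by a BFGS subproblem, which is a convex quadratic program over $C$, and they use (1.2) to accept steps.

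Each of these subproblems selects one point of $C$. One may hope to do better by selecting many points together, and perhaps to dispense with the maximum in (1.2). This leads to problems of the form

$$\min\ f(x_1,\dots,x_m)\quad\text{s.t.}\quad x_1,\dots,x_m\in C,\tag{1.3}$$

followed by an output $D(x_1,\dots,x_m)$, where $f$ and $D$ are designed from $F$ alone. The objective may be nonconvex or lexicographic. It may, for example, reward the volume spanned by the points, or the quality of the cuts that they generate. Every deterministic method that solves $m$ successive minimization problems over $C$, and has no other access to $C$, is a special case.

The familiar lower bounds do not apply to (1.3). Those of Nemirovski and Yudin [11] and Ouyang and Xu [12] hide the map and reveal it one query at a time. Hazan and Koren [13] treat best-response oracles for a hidden finite game. The closest quantitative result is due to Zhang, Hong and Zhang [14]. They obtain the factor $\rho$ of the abstract for Euclidean proximal methods that access a coupling matrix through products with vectors. In (1.3) the map is known, the geometry is arbitrary, and the points are not revealed in any order.

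We prove two lower bounds for (1.3).

* **Joint optimization gives no gain in the worst case.** For $\mu$-strongly monotone $C^1$ maps with skew part bounded by $\omega$, sets in a ball of radius $R$, and $n\ge2m+4$, the optimal distance to the solution is exactly $R\rho^m$. For $\mu=0$, we determine the order needed for a prescribed gap up to one unit (Corollary 4.1). A simple sequential method gives the upper bounds.
* **No finite order is exact, even in fixed dimension.** Suppose that $F$ is monotone and $C^1$, and that at some point $F\ne0$ and the Jacobian is asymmetric on $F^\perp$. Then every reformulation of order $m$, randomized or not, has worst-case error at least $q^m$ on sets near that point (Theorem 5.1). For a smooth strongly monotone map near a point where $F\ne0$, either one point gives an exact reformulation or accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ points (Corollary 5.1).

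These are worst-case statements over $C$. They do not bound the running time of algorithms that use an explicit description of $C$.

Both proofs construct a family of sets in which $m$ points of one member always fit into another member with a different solution. A similar principle is used in preference-based teaching [15]. The first construction uses determinant maximization, in the spirit of Burg's maximum entropy method [16], and a Blaschke product estimate of the kind used for rational Krylov methods [17]. The second starts from the cycles that detect nonintegrability in revealed preference theory [18], and nests them at many scales.

Section 2 defines the model, and Section 3 gives the upper bound. Sections 4 and 5 prove the two lower bounds. Section 6 applies them to affine maps, zero-sum games and the method of [9]. Section 7 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\nabla F$ is the Jacobian. $\mathbb B$ denotes a closed ball, and $\mathbb B_R$ is the ball of radius $R$ about the origin. For complex matrices, $A^\top$ is the transpose and $A^H$ is the conjugate transpose. We regard $\mathbb C^p$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^Hy$.

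## 2 Preliminaries

We use the function $g$ and the dual gap $G_C$ defined by

$$g(y,x)=\langle F(y),x-y\rangle,\qquad G_C(x)=\max_{y\in C}g(y,x)\quad(x\in C),$$

and we put $G_C(x)=+\infty$ for $x\notin C$. A point $y\in C$ solves (1.1) exactly when $g(y,\cdot)\ge0$ on $C$. Solutions exist, they are the zeros of $G_C$, and there is only one if $F$ is strongly monotone on $C$ [19].

**Definition 2.1.** For $\mu\ge0$ and $\omega>0$, the class $\mathcal F(\mu,\omega)$ consists of the $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$ such that

$$\langle\nabla F(x)h,h\rangle\ge\mu\|h\|^2,\qquad \tfrac12\|\nabla F(x)-\nabla F(x)^\top\|\le\omega\qquad\forall x,h.$$

We write $\nu=\sqrt{\mu^2+\omega^2}$ and $\rho=\rho(\mu,\omega)=\omega/(\nu+\mu)$.

Direct calculation gives

$$\rho^2=\frac{\nu-\mu}{\nu+\mu},\qquad\frac\mu\nu=\frac{1-\rho^2}{1+\rho^2},\qquad(\mu+i\omega)(1-i\rho)=\nu(1+i\rho).\tag{2.1}$$

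**Definition 2.2.** A *primal reformulation of order* $m\ge1$ is a pair $(f,D)$ with the following properties.

(i) The objective $f$ maps $(\mathbb R^n)^m$ into a totally ordered set and attains its minimum on every nonempty compact set.

(ii) The output rule $D:(\mathbb R^n)^m\to\mathbb R^n$ is arbitrary.

Its *distance error* on $C$ is the supremum, over minimizers $X$ of $f$ on $C^m$, of the distance from $D(X)$ to the solution set of (1.1). Its *gap error* is the supremum of $G_C(D(X))$ over the same minimizers.

We denote by $E_m(F,\mathbb B)$ the infimum over $(f,D)$ of the supremum of the distance error over nonempty compact convex $C\subset\mathbb B$. The corresponding quantity for the gap error is $\Gamma_m(F,\mathbb B)$.

**Remark 2.1.** The pair $(f,D)$ is chosen after $F$ and $\mathbb B$, but before $C$. Every lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$ is allowed, so closed side constraints may couple the points. Priorities and tie-breaking can be expressed by lexicographic objectives.

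**Proposition 2.1.** *Suppose that, for $t=1,\dots,m$, a deterministic method chooses a lower semicontinuous function $\varphi_t(\cdot\,;z_1,\dots,z_{t-1})$ and receives its lexicographically first minimizer $z_t$ on $C$. Suppose that it then outputs $D(z_1,\dots,z_m)$. Then some primal reformulation of order $m$ has the same output for every $C$.*

*Proof.* Take the lexicographically ordered objective

$$f(z_1,\dots,z_m)=\big(\varphi_1(z_1),\ z_1,\ \varphi_2(z_2;z_1),\ z_2,\ \dots\big).$$

On a compact set, minimize its components in turn. When $\varphi_t$ is reached, $z_1,\dots,z_{t-1}$ are already fixed. Hence each component is lower semicontinuous on the compact set of remaining candidates, and the minimum is attained. On $C^m$ this procedure reproduces the run of the method. ∎

We also need the Takagi factorization in the following form.

**Lemma 2.1** ([20, Section 4.4]). *If $Q=Q^\top\in\mathbb C^{p\times p}$ and $\|Q\|\le1$, then $Q=V^\top V$ for some $V\in\mathbb C^{p\times p}$ with $\|V\|\le1$.*

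## 3 Regularized Potential Method

This section supplies the upper bound that Section 4 will match. Let $F\in\mathcal F(\mu,\omega)$. An iteration has two steps.

**Step 1.** Given a center $x$, write $s=z-x$ and minimize over $z\in C$ the function

$$\varphi(z;x)=\int_0^1\langle F(x+\tau s),s\rangle\,d\tau+\frac{\nu-\mu}2\|s\|^2.$$

**Step 2.** Correct the minimizer by the part of $F$ that this potential misses, namely

$$e(z;x)=\int_0^1\tau\big(\nabla F(x+\tau s)-\nabla F(x+\tau s)^\top\big)s\,d\tau.$$

> **Algorithm 1.**
>
> **S0.** Set $x_0=0$ and $t=1$.
>
> **S1.** Let $z_t$ be the lexicographically first minimizer of $\varphi(\cdot\,;x_{t-1})$ on $C$.
>
> **S2.** Set $x_t=z_t-e(z_t;x_{t-1})/(\nu+\mu)$.
>
> **S3.** If $t=m$, stop. Otherwise increase $t$ by one and return to **S1**.

**Theorem 3.1.** *Let $F\in\mathcal F(\mu,\omega)$. Then $\Gamma_m(F,\mathbb B_R)\le\omega R^2/(2m)$. If $\mu>0$, then also $E_m(F,\mathbb B_R)\le R\rho^m$.*

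*Proof.* Write $x=x_{t-1}$, $z=z_t$, $s=z-x$ and $e=e(z;x)$. Then $\langle e,s\rangle=0$ and $\|e\|\le\omega\|s\|$. Differentiating $\varphi$ and using $F(z)=\int_0^1\frac{d}{d\tau}[\tau F(x+\tau s)]\,d\tau$ gives

$$\nabla_z\varphi(z;x)=F(z)-e+(\nu-\mu)s.$$

Let $y\in C$ and $d=y-x$. Monotonicity with modulus $\mu$ and optimality of $z$ yield

$$\begin{aligned}g(y,z)&\le\langle e-(\nu-\mu)s,\ s-d\rangle-\mu\|s-d\|^2\\&=-\nu\|s\|^2+(\nu+\mu)\langle x_t-x,d\rangle-\mu\|d\|^2.\end{aligned}$$

Moreover, $\|x_t-x\|^2\le(1+\rho^2)\|s\|^2=\frac{2\nu}{\nu+\mu}\|s\|^2$. Completing the square gives

$$g(y,z_t)\le\frac{\nu-\mu}2\|y-x_{t-1}\|^2-\frac{\nu+\mu}2\|y-x_t\|^2.\tag{3.1}$$

For $y=x^*$ the left side is nonnegative, so $\|x_m-x^*\|\le R\rho^m$.

For the gap, run the algorithm with $\mu=0$ and sum (3.1) over $t$. The average of $z_1,\dots,z_m$ then has gap at most $\omega R^2/(2m)$. Proposition 2.1 turns both runs into reformulations of order $m$. ∎

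**Remark 3.1.** The ingredients of this argument are classical. The integral is the potential from the Poincaré lemma. The correction follows the idea of [10], and the averaging is that of [7]. For $F(x)=(\mu+i\omega)x$, the algorithm is Peaceman–Rachford splitting [21] after a linear change of variables.

**Remark 3.2.** For affine $F$, one convex quadratic program comes arbitrarily close to these bounds. In that case **S1** projects a point $T(x_{t-1})$ onto $C$ in a fixed inner-product norm $\|\cdot\|_P$. Here $T$ is affine, and $x_{t-1}$ is affine in $z_1,\dots,z_{t-1}$.

Minimize $\sum_t\lambda^t\|z_t-T(x_{t-1})\|_P^2$ on $C^m$. At the minimizer, each $z_t$ minimizes its own term plus a perturbation with gradient $O(\lambda)$. By strong convexity and induction on $t$, the minimizer is within $O(\lambda)$ of the run of Algorithm 1 as $\lambda\downarrow0$, uniformly in $C\subset\mathbb B_R$.

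## 4 Global Lower Bound

Throughout this section $p=m+2$. The lower bound holds for each fixed map with the following property.

**Assumption 4.1.** There is a subspace of $\mathbb R^n$, identified isometrically with $\mathbb C^p$, such that

$$\langle F(x),x'\rangle=\langle(\mu+i\omega)x,x'\rangle\qquad\forall x,x'\in\mathbb C^p.$$

Let $\mathcal Q$ be the compact set of complex symmetric $p\times p$ matrices of norm at most one. Fix $r>0$. We call a subset of $\mathbb C^p$ *admissible* if there is $Q\in\mathcal Q$ such that

$$\operatorname{Re}\,x^\top Qx'=r^2\quad\text{for all }x,x'\text{ in the set, including }x=x'.\tag{4.1}$$

By bilinearity, the convex hull of an admissible set is admissible.

The matrix $Q$ is usually not unique. We will use this freedom to extend any admissible set of $m$ points by a solution that those points do not determine.

Write $X=[x_1\ \cdots\ x_m]$ and $\ell=r(1,\dots,1)^\top\in\mathbb R^m$.

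**Lemma 4.1.** *Let $\{x_1,\dots,x_m\}$ be admissible and let $\epsilon>0$. There is a real $m\times m$ matrix $M$, with all eigenvalues on the imaginary axis and of modulus less than one, such that the row vectors $v_t=\ell^\top M^t(I-iM)$ satisfy*

$$\sum_{t\ge0}v_t^Hv_t\preceq X^HX+2\epsilon I.\tag{4.2}$$

*Proof.* Factor $Q=V^\top V$ as in Lemma 2.1, and write $VX=A-iB$ with $A$ and $B$ real. Then (4.1) and $\|V\|\le1$ give

$$A^\top A-B^\top B=\ell\ell^\top,\qquad A^\top A+B^\top B+i(B^\top A-A^\top B)\preceq X^HX.\tag{4.3}$$

Put $W=A^\top A+\epsilon I$. For matrices $N=A^\top B+Y$, with $Y$ real and symmetric, define

$$P(N)=B^\top B+\epsilon I-N^\top W^{-1}N.$$

Since $AW^{-1}A^\top\preceq I$, we have $P(A^\top B)\succeq\epsilon I$. The matrices $N$ of the stated form with $P(N)\succeq0$ form a compact set. Choose one that maximizes $\det P(N)$. Then $P=P(N)\succ0$. Set $M=W^{-1}N$.

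The derivative of $\log\det P(N)$ in a symmetric direction $Y$ is $-2\operatorname{tr}(YMP^{-1})$. It vanishes for all such $Y$, so $MP^{-1}$ is skew-symmetric. Hence $P^{1/2}MP^{-1/2}$ is skew-symmetric, and the eigenvalues of $M$ lie on the imaginary axis.

The first identity in (4.3) gives

$$W-M^\top WM=\ell\ell^\top+P\succ0.$$

Thus the eigenvalues of $M$ have modulus less than one, and $\sum_t(M^\top)^t\ell\ell^\top M^t\preceq W$. It follows that

$$\sum_tv_t^Hv_t\preceq(I-iM)^HW(I-iM)=W+N^\top W^{-1}N+i(N^\top-N).$$

Finally, $N^\top W^{-1}N\preceq B^\top B+\epsilon I$ and $N^\top-N=B^\top A-A^\top B$. So (4.2) follows from (4.3). ∎

The location of the eigenvalues is what produces the sharp constant in the next lemma.

**Lemma 4.2.** *Let $\{x_1,\dots,x_m\}$ be admissible and let $0<\rho\le1$. There are $Q\in\mathcal Q$ and $u\in\mathbb C^p$ such that, for all $j$ and $l$,*

$$\operatorname{Re}x_j^\top Qx_l=r^2,\qquad Qu=\bar u,\qquad\operatorname{Re}\big[(1-i\rho)u^Hx_j\big]=r,\qquad\|u\|^2\le\sum_{t=0}^{m-1}\rho^{2t}.\tag{4.4}$$

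*Proof.* The case $\rho=1$ follows by compactness from $\rho\uparrow1$, so assume $\rho<1$. Fix $\epsilon>0$, and take $M$ and $v_t$ from Lemma 4.1.

**Step 1: a model for the points.** Put $\Delta=X^HX+2\epsilon I-\sum_tv_t^Hv_t\succeq0$. In the complex Hilbert space $l^2\oplus\mathbb C^m$, define $\tilde x_j$ as follows. Its first component is the sequence of $j$-th entries of $v_0,v_1,\dots$, and its second component is the $j$-th column of $\Delta^{1/2}$. The Gram matrix of these vectors is $X^HX+2\epsilon I$.

The symmetric bilinear form

$$\tilde Q(\xi\oplus\zeta,\ \xi'\oplus\zeta')=\sum_t\xi_t\xi'_t$$

has norm one. With the real rows $a_t=\ell^\top M^t$ we have $v_t=a_t-ia_{t+1}$, and therefore

$$\operatorname{Re}\sum_tv_t^\top v_t=\sum_t\big(a_t^\top a_t-a_{t+1}^\top a_{t+1}\big)=\ell\ell^\top.$$

Hence $\operatorname{Re}\tilde Q(\tilde x_j,\tilde x_l)=r^2$.

**Step 2: the additional vector.** Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M$, with multiplicity. Define

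$$b(z)=\prod_{j=1}^m\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad\sum_{t\ge0}u_tz^t=\frac{1-b(\rho)b(z)}{1-\rho z}.$$

Both functions are analytic near the closed unit disc. Their coefficients are real because $M$ is real. Let $\tilde u=(u_t)_t\oplus0$. Then $\tilde Q(\tilde u,x)=\tilde u^Hx$ for every $x$.

By the Cayley–Hamilton theorem, $b(M)=0$. Thus

$$\sum_tu_tv_t=\ell^\top(I-\rho M)^{-1}(I-iM).$$

The real part of $(1-i\rho)(I-iM)$ is $I-\rho M$. Therefore $\operatorname{Re}[(1-i\rho)\tilde u^H\tilde x_j]=r$ for every $j$.

To compute $\|\tilde u\|$, identify analytic functions with their coefficient sequences and let $\kappa(z)=1/(1-\rho z)$. Taking the inner product with $\kappa$ evaluates a function at $\rho$. Also, $|b|=1$ on the unit circle. Hence

$$\|\kappa\|^2=\|b\kappa\|^2=\frac1{1-\rho^2},\qquad\langle\kappa,b\kappa\rangle=\frac{b(\rho)}{1-\rho^2},\qquad\|\tilde u\|^2=\frac{1-b(\rho)^2}{1-\rho^2}.$$

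Write $\lambda_j=i\tau_j$ with $\tau_j$ real. Then

$$b(\rho)^2=\prod_{j=1}^m\frac{\rho^2+\tau_j^2}{1+\rho^2\tau_j^2}\ge\rho^{2m},$$

which gives the norm bound in (4.4).

**Step 3: return to $\mathbb C^p$.** The complex span of $\tilde x_1,\dots,\tilde x_m,\tilde u$ has dimension at most $m+1$. Embed it in $\mathbb C^p$ by a complex linear isometry, and extend the form by zero on the orthogonal complement. We obtain $X_\epsilon,Q_\epsilon,u_\epsilon$ that satisfy (4.4), with $X_\epsilon^HX_\epsilon=X^HX+2\epsilon I$.

Let $(X_0,Q_0,u_0)$ be a limit point as $\epsilon\downarrow0$. Since $X_0$ and $X$ have the same Gram matrix, $X=UX_0$ for a unitary matrix $U$. Take $u=Uu_0$ and $Q=\bar UQ_0U^H$. ∎

**Theorem 4.1.** *Let Assumption 4.1 hold.*

(i) *If $\mu>0$, then $E_m(F,\mathbb B_R)\ge R\rho^m$.*

(ii) *If $\mu=0$, then $\Gamma_m(F,\mathbb B_R)\ge\omega R^2/(2m+1)$.*

*Both bounds remain valid when $C$ is restricted to polytopes with at most $m+1$ vertices.*

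*Proof.* Set $r^2=\mu R^2/\nu$ in case (i), and $r^2=R^2/(2m+1)$ in case (ii). Let $\mathcal U$ be the set of $m$-tuples in $\mathbb B_R\cap\mathbb C^p$ whose points form an admissible set. It is compact because $\mathcal Q$ is compact. It is nonempty because any single point of norm $r\le R$ is admissible.

Given $(f,D)$, let $X=(x_1,\dots,x_m)$ minimize $f$ on $\mathcal U$. Every admissible compact convex set $C\subset\mathbb B_R$ satisfies $C^m\subset\mathcal U$. Consequently,

$$X\text{ minimizes }f\text{ on }C^m\text{ for every such }C\text{ that contains }x_1,\dots,x_m.\tag{4.5}$$

Take $Q$ and $u$ from Lemma 4.2, and put

$$s=1-(1-\rho^2)\|u\|^2\ge\rho^{2m}.$$

Since $p=m+2$, there is a unit vector $e$ with $e^Hu=0$ and $e^Hx_j=0$ for all $j$. For a real number $h$ with $h^2\ge r^2s$, define

$$y=r(1-i\rho)u+he.$$

We claim that $\{x_1,\dots,x_m,y\}$ is admissible. Let $Q'$ represent the symmetric bilinear form that agrees with $Q$ on the complex orthogonal complement of $e$, has no cross terms with $e$, and satisfies $e^\top Q'e=r^2s/h^2$. Then $Q'\in\mathcal Q$. By (4.4),

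$$\operatorname{Re}y^\top Q'x_j=r^2,\qquad\operatorname{Re}y^\top Q'y=r^2(1-\rho^2)\|u\|^2+r^2s=r^2.$$

This proves the claim. Next, Assumption 4.1, (2.1) and (4.4) give

$$g(y,x_j)=\nu r^2-\mu\|y\|^2,\qquad\|y\|^2=r^2(1+\rho^2)\|u\|^2+h^2.\tag{4.6}$$

**Case (i).** Choose $h=\pm R\sqrt s$, and call the resulting points $y^\pm$. By (2.1), $r^2(1+\rho^2)=R^2(1-\rho^2)$. Hence (4.6) gives $\|y^\pm\|=R$ and $g(y^\pm,x_j)=0$ for all $j$. So $y^\pm$ is the unique solution on

$$C^\pm=\operatorname{conv}\{x_1,\dots,x_m,y^\pm\}.$$

By (4.5), $X$ is a minimizer for both sets. The two solutions are at distance $2R\sqrt s\ge2R\rho^m$, so $D(X)$ is at distance at least $R\rho^m$ from one of them.

**Case (ii).** Here $\rho=s=1$ and $\nu=\omega$. Choose $h=r$. Then $\|y\|^2\le(2m+1)r^2=R^2$. Put

$$C^0=\operatorname{conv}\{x_1,\dots,x_m\},\qquad C^1=\operatorname{conv}(C^0\cup\{y\}).$$

By (4.5), $X$ is a minimizer for both sets. By (4.6),

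$$g(y,x)=\omega\langle iy,x\rangle=\omega r^2\qquad\forall x\in C^0.\tag{4.7}$$

If $D(X)\notin C^0$, the output is infeasible for $C^0$. Otherwise its gap for $C^1$ is at least $\omega r^2$. ∎

**Corollary 4.1.** *Let $n\ge2m+4$. Then*

$$\sup_{F\in\mathcal F(\mu,\omega)}E_m(F,\mathbb B_R)=R\rho^m\quad(\mu>0),$$

$$\frac{\omega R^2}{2m+1}\le\sup_{F\in\mathcal F(0,\omega)}\Gamma_m(F,\mathbb B_R)\le\frac{\omega R^2}{2m}.$$

*Proof.* The upper bounds are Theorem 3.1. For the lower bounds, apply Theorem 4.1 to the linear map that acts as $\mu+i\omega$ on $\mathbb C^{m+2}$ and as $\mu I$ on its orthogonal complement. ∎

**Remark 4.1.** For $\mu>0$, the least order that guarantees distance error $\varepsilon<R$ in all dimensions is therefore $\lceil\log(R/\varepsilon)/\log(1/\rho)\rceil$. For $\mu=0$, the least order that guarantees gap error $\varepsilon$ lies between $\omega R^2/(2\varepsilon)-1/2$ and $\lceil\omega R^2/(2\varepsilon)\rceil$.

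## 5 Local Lower Bound

The dimension in Section 4 grows with $m$. This leaves open whether a large enough order, such as $m=n+1$, could be exact for a given map. We now exclude this by a different argument.

We say that $F$ is *twisted* at $\bar x$ if $F(\bar x)\ne0$ and there are vectors $h_1,h_2\perp F(\bar x)$ with

$$\langle\nabla F(\bar x)h_1,h_2\rangle\ne\langle\nabla F(\bar x)h_2,h_1\rangle.$$

Equivalently, the form $\beta=\sum_jF_j\,dx_j$ violates the Frobenius condition $\beta\wedge d\beta=0$ at $\bar x$.

**Assumption 5.1.** The map $F$ is monotone, is of class $C^1$, and is twisted at an interior point $\bar x$ of $\mathbb B$.

Multiplying $F$ by a positive constant preserves the solutions and rescales the gap. We may therefore assume that $F$ is $1$-Lipschitz on $\mathbb B$. For $a,b,x\in\mathbb B$ we then have

$$|g(a,x)-g(a,b)-g(b,x)|=|\langle F(a)-F(b),x-b\rangle|\le\|a-b\|\,\|x-b\|.\tag{5.1}$$

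It follows that

$$\delta(a,b)=\max\big\{\|a-b\|,\ |g(a,b)|^{1/2}\big\}$$

satisfies $\delta(a,x)\le\delta(a,b)+\delta(b,x)$.

The first lemma is a quantitative form of Ville's cycles; see [18].

**Lemma 5.1.** *Under Assumption 5.1 there are an integer $k\ge8$ and numbers $\gamma\in(0,1)$ and $r_0>0$ with the following property. Whenever $\|c-\bar x\|\le r_0$ and $0<r\le r_0$, there are points $c_a\in\mathbb B$, indexed by $a\in\mathbb Z/k\mathbb Z$, such that*

$$\delta(c,c_a)\le r,\qquad\|c_a-c_b\|\ge\gamma r\quad(a\ne b),\qquad g(c_{a+1},c_a)\ge\gamma r^2.\tag{5.2}$$

*Proof.* Put $J=\nabla F(\bar x)$ and $h(t)=h_1\cos t+h_2\sin t$. The mean of $\langle Jh,h'\rangle$ over a period is $\frac12(\langle Jh_1,h_2\rangle-\langle Jh_2,h_1\rangle)$. After exchanging $h_1$ and $h_2$ if necessary, this mean is $-\chi<0$. There is then a smooth $2\pi$-periodic function $\psi$ with

$$\psi'+\langle Jh,h'\rangle=-\chi.$$

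Let $t_a=2\pi a/k$, and let $\Pi_c$ be the orthogonal projection onto $F(c)^\perp$. For small $s>0$ define

$$c_a=c+s\,\Pi_ch(t_a)+s^2\psi(t_a)\frac{F(c)}{\|F(c)\|^2}.$$

Then $g(c,c_a)=s^2\psi(t_a)$. As $(c,s)\to(\bar x,0)$, we have $(c_a-c)/s\to h(t_a)$ and

$$\frac{g(c_{a+1},c_a)}{s^2}\to\psi(t_a)-\psi(t_{a+1})+\big\langle Jh(t_{a+1}),\,h(t_a)-h(t_{a+1})\big\rangle.$$

By Taylor's formula, this limit equals $2\pi\chi/k+O(k^{-2})$, uniformly in $a$. Fix $k\ge8$ so that all these limits are positive. The points $h(t_a)$ are distinct, because $h_1$ and $h_2$ are linearly independent.

For $(c,s)$ near $(\bar x,0)$ we have $\delta(c,c_a)\le As$ with a constant $A$. Take $s=r/A$, and then take $\gamma$ and $r_0$ small enough. ∎

We now nest these cycles. Shrink $r_0$ so that the ball of radius $r_0$ about $\bar x$ lies in $\mathbb B$, and set

$$\eta=\gamma/8,\qquad\theta=\eta^2/20,\qquad r_j=r_0\theta^j,\qquad L=8k(m+1)+1.$$

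Consider the tree of words of length at most $L$ over $\mathbb Z/k\mathbb Z$. Its leaves are the words of length $L$. We write $w|j$ for the prefix of $w$ of length $j$. For a nonempty word $v$, we write $v^+$ for the word obtained by adding one to its last letter.

Assign the point $\bar x$ to the empty word. If $v$ has length $j<L$ and carries the point $c_v$, assign to its children the cycle of Lemma 5.1 with $c=c_v$ and $r=r_{j+1}$. The triangle inequality for $\delta$ gives

$$\delta(c_v,c_{v'})\le\sum_{l>j}r_l\le2\theta r_j\quad\text{for every extension }v'\text{ of }v.\tag{5.3}$$

In particular, all these points stay within $r_0$ of $\bar x$, so the construction can be continued to depth $L$.

For a word $v$ of length $j\ge1$, define the compact convex set

$$H_v=\big\{x\in\mathbb B:\ g(c_v,x)\ge\eta r_j\|x-c_v\|-\sigma_jr_j^2\big\},$$

where $\sigma_j=4\theta$ for $j<L$ and $\sigma_L=0$. For each leaf $w$ put

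$$C_w=\bigcap_{j=1}^LH_{w|j}.$$

**Lemma 5.2.** *For every leaf $w$, the point $c_w$ is the unique solution of* VIP$(F,C_w)$*, and $G_{C_w}(x)\ge\eta r_L\|x-c_w\|$ for all $x$.*

*Proof.* For $j<L$, (5.3) and $4\theta^2+2\eta\theta\le4\theta$ show that $c_w\in H_{w|j}$. Clearly $c_w\in H_w$. Hence $c_w\in C_w$.

On $C_w$ we have $g(c_w,x)\ge\eta r_L\|x-c_w\|$. So $c_w$ is a solution, and the gap bound holds. Every solution has gap zero, which gives uniqueness. ∎

The next lemma says that a point of $C_w$ can obstruct the cycle at no more than one level of the tree.

**Lemma 5.3.** *Let $w$ be a leaf and let $x\in C_w$. For every $j\in\{1,\dots,L\}$, with at most one exception, $x$ belongs to $C_{w'}$ for all leaves $w'$ that begin with $(w|j)^+$.*

*Proof.* For a word $v$ of length $j$, say that $x$ is *behind* $v$ if

$$g(c_v,x)\ge5\theta r_j\big(\|x-c_v\|+r_j\big).$$

We establish three facts.

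**(a)** *If $x$ is behind $v$, then $x\in H_{v'}$ for every proper extension $v'$ of $v$.*

Put $d=\|x-c_v\|+r_j$. By (5.3), $d\ge\|x-c_{v'}\|$. By (5.1) and (5.3),

$$g(c_{v'},x)\ge5\theta r_jd-4\theta^2r_j^2-2\theta r_jd\ge\theta r_jd\ge r_{j+1}\|x-c_{v'}\|.$$

**(b)** *If $x\in H_v$ and $\|x-c_v\|>\eta r_j$, then $x$ is behind $v$.*

By the definition of $H_v$, it suffices to show that $(\eta-5\theta)\|x-c_v\|\ge9\theta r_j$. The left side is at least $\eta^2r_j/2=10\theta r_j$.

**(c)** *If $x\in H_v$ and $\|x-c_v\|\le\eta r_j$, then $x\in H_{v^+}$ and $x$ is behind $v^+$.*

We have $\|c_{v^+}-c_v\|\le2r_j$ and $\|x-c_{v^+}\|\le3r_j$. By (5.1) and (5.2),

$$g(c_{v^+},x)\ge(8\eta-4\theta-2\eta)r_j^2\ge4\eta r_j^2\ge\eta r_j\big(\|x-c_{v^+}\|+r_j\big).$$

Since $\eta\ge5\theta$, both assertions follow.

Now let $j_0$ be the first level with $\|x-c_{w|j_0}\|>\eta r_{j_0}$, and put $j_0=\infty$ if there is none. Let $j\ne j_0$, and let $w'$ begin with $(w|j)^+$. The constraints of $C_{w'}$ at levels less than $j$ are those of $C_w$.

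If $j<j_0$, the remaining constraints follow from (c) for $v=w|j$ and (a) for $v^+$. If $j>j_0$, they follow from (b) and (a) for $v=w|j_0$. ∎

**Theorem 5.1.** *Let Assumption 5.1 hold. There is $q\in(0,1)$, depending only on $F$ and $\mathbb B$, with the following property. For every $m\ge1$ there is a finite family of compact convex subsets of $\mathbb B$ such that every primal reformulation of order $m$ has distance error and gap error at least $q^m$ on at least three quarters of the family. In particular,*

$$E_m(F,\mathbb B)\ge q^m,\qquad\Gamma_m(F,\mathbb B)\ge q^m.$$

*Proof.* We use the sets $C_w$. They are distinct, because (5.2), (5.3) and $4\theta<\gamma$ show that their solutions are distinct. Fix $(f,D)$.

**Step 1: a consistent choice of minimizers.** Choose a minimizer of $f$ on each $C_w^m$. List the chosen tuples as $X^1,X^2,\dots$ in nondecreasing order of $f$. Let $\iota(w)$ be the least index with $X^{\iota(w)}\in C_w^m$. Then $X^{\iota(w)}$ also minimizes $f$ on $C_w^m$.

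For each word $v$, fix a leaf $\hat w(v)$ that maximizes $\iota$ among the leaves beginning with $v$.

**Step 2: a random leaf.** Draw $w$ uniformly. For $1\le j<L$, let $\mathcal A_j$ be the event that $\hat w(w|(j-1))$ begins with $(w|j)^+$.

Given the first $j-1$ letters of $w$, exactly one value of the next letter produces $\mathcal A_j$. These events are therefore independent, and each has probability $1/k$. In an infinite sequence of such trials, the time of the $(m+1)$-st success has mean $k(m+1)$. By Markov's inequality, at least $m+1$ of the events $\mathcal A_j$ occur with probability at least $7/8$.

**Step 3: the minimizer does not determine the last letter.** Suppose that at least $m+1$ of the events occur. By Lemma 5.3, one of them occurs at a level $j$ that is exceptional for none of the $m$ points of $X^{\iota(w)}$.

Put $w'=\hat w(w|(j-1))$. Then $X^{\iota(w)}\in C_{w'}^m$, so $\iota(w')\le\iota(w)$. By the choice of $w'$, the leaf $w$ also maximizes $\iota$ among the leaves beginning with $w|(j-1)$. In particular, it maximizes $\iota$ among the children of $w|(L-1)$. Hence

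$$X^{\iota(w)}=X^{\iota(\hat w(w|(L-1)))}.\tag{5.4}$$

The right side of (5.4) does not depend on the last letter of $w$. By (5.2), its image under $D$ is at distance less than $\gamma r_L/2$ from $c_w$ for at most one value of that letter. Combining this with Step 2 gives

$$\Pr\big(\|D(X^{\iota(w)})-c_w\|<\gamma r_L/2\big)\le\frac18+\frac1k\le\frac14.$$

On all other leaves, Lemma 5.2 gives distance error at least $\gamma r_L/2$ and gap error at least $\eta\gamma r_L^2/2$. Since $r_L=r_0\theta^L$ and $L\le17km$, both are at least $q^m$ for a suitable $q$. This constant also absorbs the initial rescaling of $F$. ∎

**Remark 5.1.** The family does not depend on $(f,D)$. Suppose that $(f,D)$ is drawn at random, independently of $C$. By averaging, there is a fixed member of the family on which both errors are at least $q^m$ with probability at least $3/4$.

**Corollary 5.1.** *Let $F$ be $C^\infty$ and strongly monotone, and let $F(\bar x)\ne0$. Exactly one of the following holds.*

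(i) *On some ball $\mathbb B$ centered at $\bar x$, a reformulation of order one is exact for every nonempty compact convex $C\subset\mathbb B$.*

(ii) *On every ball $\mathbb B$ centered at $\bar x$, the least $m$ with $E_m(F,\mathbb B)\le\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

*Case* (i) *occurs exactly when some neighborhood of $\bar x$ contains no point at which $F$ is twisted.*

*Proof.* Suppose that there is such a neighborhood. By the Frobenius theorem [22, Chapter 19], there are functions $\phi$ and $\lambda>0$ near $\bar x$ with $\nabla\phi=\lambda F$. Every minimizer of $\phi$ on a compact convex subset of a small ball then satisfies (1.1). A continuous extension of $\phi$ from that ball, with $D$ the identity, gives (i).

Otherwise Theorem 5.1 applies to every ball centered at $\bar x$. It excludes (i) and gives the lower bound in (ii). For the upper bound, $F$ is Lipschitz on $\mathbb B$. So, for a small fixed $\tau>0$, projecting $z-\tau F(z)$ onto $C$ defines a contraction of $C$, with a factor independent of $C$, whose fixed point is the solution [19]. Start from the projection of $\bar x$ and apply Proposition 2.1. ∎

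## 6 Examples

### 6.1 Affine maps

**Ex 1.** Let $F(x)=Mx+b$ be monotone, where $M$ is nonsingular and not symmetric, and let $n\ge3$. Then Theorem 5.1 applies on every ball.

To see this, choose $h_1,h_2$ with $\langle Mh_1,h_2\rangle\ne\langle Mh_2,h_1\rangle$. Since $F$ is onto, it takes a nonzero value orthogonal to both vectors, so it is twisted at some point. The coefficients of $\beta\wedge d\beta$ are affine in $x$. Hence $F$ is twisted on a dense set.

**Ex 2.** Let $F(x)=\mu x+Kx$, where $\mu>0$ and $K$ is skew-symmetric. Every strongly monotone affine map has this form after an affine change of variables. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $iK$. If $n\ge4m+8$ and $\tau_{m+2}>0$, then

$$R\,\rho(\mu,\tau_{m+2})^m\le E_m(F,\mathbb B_R)\le R\,\rho(\mu,\tau_1)^m.$$

The upper bound is Theorem 3.1. For the lower bound, let $p=m+2$. Choose orthonormal vectors $e_j,e_j'$, for $j\le p$, with $Ke_j=\tau_je_j'$ and $Ke_j'=-\tau_je_j$. Their orthogonal complement contains $p$ mutually orthogonal invariant planes. Take a unit vector $n_j$ from each, and put

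$$e_j''=\frac{\tau_p}{\tau_j}e_j'+\Big(1-\frac{\tau_p^2}{\tau_j^2}\Big)^{1/2}n_j.$$

The vectors $e_j,e_j''$ are orthonormal. They satisfy $\langle Ke_j,e_l''\rangle=\tau_p\delta_{jl}$ and $\langle Ke_j,e_l\rangle=\langle Ke_j'',e_l''\rangle=0$. With $ie_j=e_j''$, their span satisfies Assumption 4.1 for $\omega=\tau_p$.

### 6.2 Zero-sum games

**Ex 3.** Consider $\min_{u\in U}\max_{v\in V}\langle u,v\rangle$, where $U,V\subset\mathbb B_R$ are compact and convex. Suppose that we jointly minimize an objective over $U^{m_1}\times V^{m_2}$ and compute a pair $(\hat u,\hat v)$ from the minimizer. As before, the objective attains its minimum on compact sets, and neither it nor the output rule depends on $U$ or $V$.

Let $m=m_1+m_2$ and $n\ge2m+4$. Then, for some $U,V$ and some minimizer, the pair is infeasible or

$$\max_{v\in V}\langle\hat u,v\rangle-\min_{u\in U}\langle u,\hat v\rangle\ge\frac{2R^2}{2m+1}.$$

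Indeed, restrict attention to $U=C$ and $V=iC$ with $C\subset\mathbb C^{m+2}$. The objective becomes an objective on $C^m$. Take $X$, $y$, $C^0$ and $C^1$ from case (ii) of Theorem 4.1, with $\omega=1$. If the output is feasible for $C^0$, then (4.7) gives $\langle\hat u,iy\rangle=r^2$ and $\langle y,\hat v\rangle=-r^2$. This proves the bound for $C^1$.

Conversely, let $m_1=m_2$. Theorem 3.1, applied to $F(u,v)=(v,-u)$ on $U\times V$, gives duality gap at most $2R^2/m$. So, in high dimension, duality gap $\varepsilon$ requires $\Theta(R^2/\varepsilon)$ strategies, even when those of both players are optimized together.

### 6.3 Quasi-Newton subproblems

**Ex 4.** Consider the algorithm of [9] with exact subproblem solutions and symmetric positive semidefinite matrices, such as its BFGS matrices. Start it from the projection of a fixed point onto $C$.

An iteration uses at most four minimizations over $C$: the projection in the stopping test, the subproblem, the merit function at the trial point, and the final projection. By Proposition 2.1, $T$ iterations form a primal reformulation of order $4T+1$. Theorems 4.1 and 5.1 therefore apply with $m=4T+1$.

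They continue to apply if the symmetric update or the acceptance test is changed without further access to $C$. They also apply if all the subproblems are replaced by one joint problem in the same number of points.

## 7 Conclusion

We have bounded the accuracy of optimization reformulations of a monotone variational inequality that use the feasible set only as a constraint. For strongly monotone maps with bounded skew part, in dimension at least $2m+4$, the best joint problem in $m$ points has exactly the worst-case error of $m$ sequential subproblems. For a twisted monotone map in fixed dimension, no finite number of points gives an exact reformulation. In this sense the inner maximum of the gap functions cannot be removed.

Two questions remain open. We do not know the exact optimal gap between $\omega R^2/(2m+1)$ and $\omega R^2/(2m)$. We also do not know whether Theorem 4.1 extends to randomized reformulations, as Theorem 5.1 does.
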